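# Gap-ETH-Tight Approximation Schemes for Euclidean Clustered TSP and Subgroup Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subgroup planning problem (SGPP), a tour must visit each of several disjoint vertex groups consecutively, and edges inside a group may be priced differently from other edges. The usual test instances are geometric: edges between groups have Euclidean length, and the lengths inside each group are multiplied by a factor. We ask how this factor affects the time needed to come within $1+\varepsilon$ of the optimum. Fix the dimension $d\ge2$, and let every group have a factor of at least $X>0$. First, we give a randomized approximation scheme with running time
$$2^{O(\varepsilon^{1-d}+(X\varepsilon)^{-d})}\,n\log^{O(1)}n,$$
which can be derandomized at an extra factor of $n$. Second, we show that under Gap-ETH this exponent is optimal, even for groups of size two, whenever $X$ is a constant or a fixed rational power of $\varepsilon$. Under this hypothesis, Euclidean Clustered TSP ($X=1$) therefore has the same exponent as TSP in one more dimension. Heavier groups make the problem easier, and the exponent falls to that of TSP at $X=\varepsilon^{-1/d}$. Third, we extend the scheme to arbitrary weights inside the groups that are at least $X$ times the distance, at an additional cost of $O^*(2^t)$ for groups of size at most $t$.

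## Introduction

The Clustered TSP (CTSP) asks for a shortest tour in which the vertices of each given group are consecutive (Chisman 1975). In robotics, moving inside a group usually involves work, such as polishing or drilling, and so costs more than moving between groups. The subgroup planning problem (SGPP) models this by dropping some triangle inequalities (Sumita et al. 2017). Its special case with groups of size two is the subpath planning problem (SPP).

Zhao et al. (2025) treat the heavier groups as an obstacle, and show that SGPP nevertheless admits the ratio $13/6$ known for CTSP. Their experiments use planar point sets that are split into groups at random, with distances inside the groups multiplied by factors between 2 and 10. The groups thus interleave freely, and their weight is a parameter of the instance. This suggests the following question.

> *On geometric instances, how much running time do the groups cost compared with plain TSP, and does this cost rise or fall as the groups become heavier?*

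We answer this question up to a constant factor in the exponent, assuming the Gap Exponential Time Hypothesis (Gap-ETH) for the lower bound.

### Related Works

In general metrics, the ratio for CTSP was improved from 2.75 (Guttmann-Beck et al. 2000) to $13/6$ (Bao and Liu 2012). For SGPP, Sumita et al. (2017) obtained the ratio 3. Zhao et al. (2025) obtained $13/6$ in polynomial time, 2.072 in time $O^*(2^t)$, and the ratio $\beta$ of metric Path TSP in time $O^*(2^m)$, where $t$ is the maximum group size and $m$ is the number of groups. Their last algorithm tabulates paths inside each group and then concatenates them optimally. We keep these two phases and replace the second. For the rural postman problem, a close relative of SPP, Li et al. (2026) obtained a ratio below $3/2$.

Euclidean TSP has approximation schemes (Arora 1998; Mitchell 1999). The work closest to ours is that of Kisfaludi-Bak, Nederlof, and Węgrzycki (2021). They achieved time $2^{O(\varepsilon^{1-d})}n\log n$ and proved that time $2^{o(\varepsilon^{1-d})}n^{O(1)}$ would contradict Gap-ETH. Mömke and Zhou (2024) made the dependence on $n$ linear.

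These schemes cut the tour at cell boundaries and reconnect the pieces in a new order, which is not allowed for the path through a group. We know of no published result that determines the dependence on $\varepsilon$ for CTSP, SGPP, or SPP.

### Our Contributions

Fix $d\ge2$, and let $E(\varepsilon,X)=\varepsilon^{1-d}+(X\varepsilon)^{-d}$.

- If the lengths in each group are scaled by a factor of at least $X$, we compute a tour of expected weight at most $1+\varepsilon$ times the optimum in time $2^{O(E(\varepsilon,X))}n\log^{O(1)}n$ (Theorem 9). The number, sizes, and positions of the groups are arbitrary.
- For arbitrary weights inside the groups that are at least $X$ times the distance, we give an approximation scheme that is FPT in $t$ (Theorem 10).
- Under Gap-ETH, the term $(X\varepsilon)^{-d}$ is necessary already for SPP. Together with the known bound for TSP, this shows that $E(\varepsilon,X)$ is the optimal exponent when $X$ is a constant or a fixed rational power of $\varepsilon$ (Theorem 13).

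The results include $X<1$, where the triangle inequalities required in earlier work on SGPP can fail. Table 1 summarizes the exponents.

| | Problem in $\mathbb R^d$ | Exponent |
|---|---|---|
| Previous result | TSP | $\Theta(\varepsilon^{1-d})$ |
| Our results | CTSP ($X=1$) | $\Theta(\varepsilon^{-d})$ |
| | Scaled SGPP, $X\le\varepsilon^{-1/d}$ | $\Theta((X\varepsilon)^{-d})$ |
| | Scaled SGPP, $X\ge\varepsilon^{-1/d}$ | $\Theta(\varepsilon^{1-d})$ |

Table 1: Optimal exponents under Gap-ETH, for $X$ a constant or a fixed rational power of $\varepsilon$

We use Arora's shifted quadtree and the rank-based method of Bodlaender et al. (2015). We also use the main idea of Kisfaludi-Bak, Nederlof, and Węgrzycki (2021): isolated crossings should be rounded more precisely than crowded ones. Our new step is to assign each group, uncut, to a single cell, and to let a cell have interface points away from its boundary, even outside it. The interface then has a $(d-1)$-dimensional part for travel between groups and a $d$-dimensional part for the ends of the groups. Each part has its own precision, and they account for the two terms of $E$.

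## Notations

Throughout, $d\ge2$ is fixed, and hidden constants depend only on $d$. We write $\|\cdot\|$ for the Euclidean norm. Logarithms have base 2, and a *power of two* may have a negative exponent. For a power of two $\mu$, a *$\mu$-box* is a set $\mu k+[0,\mu)^d$ with $k\in\mathbb Z^d$. The lower corner of the $\mu$-box containing $x$ is denoted by $\lfloor x\rfloor_\mu$.

The set $V$ consists of $n$ vertices in $\mathbb R^d$, and different vertices may occupy the same point. It is split into non-empty groups $S_1,\dots,S_m$ of size at most $t$. The Euclidean diameter of $S_i$ is $D_i$. Running times count arithmetic operations. It suffices to evaluate square roots to polynomially many bits, and we ignore the resulting error.

### Problem Definitions

**Definition 1 (Euclidean SGPP).** *We are given $m\ge2$ groups, a number $X>0$, and symmetric weights $w$. These satisfy $w(u,v)=\|u-v\|$ for $u,v$ in different groups, and $w(u,v)\ge X\|u-v\|$ for $u,v$ in the same group. We seek a minimum weight tour through $V$ that visits each group consecutively. The instance is* scaled *if $w(u,v)=X_i\|u-v\|$ on each $S_i$, for some $X_i\ge X$.*

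Euclidean CTSP is the scaled case with all $X_i=1$. We denote an optimal tour by $B^*$ and its path through $S_i$ by $P_i^*$. This path has Euclidean length at least $D_i$, so
$$w(P_i^*)\ge XD_i.\tag{1}$$

**Definition 2 (Concatenation).** *We are given $m\ge1$ groups and two points $o,o'$. Each group $S_i$ has a non-empty table of unordered pairs $\{s,s'\}\subseteq S_i$, where $s=s'$ is allowed, with costs $h_i(s,s')\ge0$. A solution $B$ orders the groups and chooses for each an entry $s_i$ and an exit $t_i$ that form a pair in its table. Number the groups in this order, and put $t_0=o$ and $s_{m+1}=o'$. We seek to minimize*
$$\operatorname{cost}(B)=\operatorname{out}(B)+\sum_{i=1}^m h_i(s_i,t_i),\qquad\text{where }\operatorname{out}(B)=\sum_{i=0}^m\|t_i-s_{i+1}\|.$$

We write $T$ for the total size of the tables.

## An Approximation Scheme for Concatenation

The algorithm has two precision parameters $q,r\ge2$, both powers of two. Define
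$$\operatorname{err}(B)=\frac{\operatorname{out}(B)}r+\frac1q\sum_iD_i,\qquad W=r^{d-1}+q^d,\qquad R=\max\{q,r\}.$$
We will achieve an additive error of $O(\operatorname{err}(B))$ in time $2^{O(W)}(n+T)\log^{O(1)}n$. We first define a class of graphs, called layouts, over which we can optimize exactly. We then prove that a cheap layout exists.

### Cells and Layouts

**Rounding.** Let $D$ be the diameter of $V\cup\{o,o'\}$. If $D=0$, we take the cheapest pair of every table. Otherwise, we scale all distances and costs so that $D=nR$. The triangle inequality gives $D\le\operatorname{out}(B)+\sum_iD_i$, so $\operatorname{err}(B)\ge n$ for every solution $B$.

Let $M$ be the smallest power of two greater than $nR$. Translate the points into $[0,M)^d$, and move each to the center of its 1-box. This changes $\operatorname{cost}(B)$ and $\operatorname{err}(B)$ by $O(n)$. Until Theorem 8, we work with the rounded instance, whose points lie in $P=\{\frac12,\frac32,\dots,M-\frac12\}^d$.

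**Cells.** Choose $\sigma\in\{0,\dots,M-1\}$ uniformly at random. The *root* is the cube $[-\sigma,2M-\sigma)^d$. We divide it recursively into $2^d$ half-open cubes of half the side, down to side 1. These cubes are the *cells*, and the side of a cell is its *level*. Let $C_\ell(a)$ be the cell of level $\ell$ containing $a$.

A *wall* is a hyperplane $H=\{x:x_j=b\}$ with $b\in\{1,\dots,M-1\}$. Its *rank* $L(H)$ is the largest power of two dividing $b+\sigma$. Thus $L(H)\le M$, and for every level $\ell$,
$$\Pr[L(H)\ge\ell]\le1/\ell.\tag{2}$$
For $a,a'\in P$, we have $C_\ell(a)\ne C_\ell(a')$ if and only if a wall of rank at least $\ell$ separates $a$ from $a'$.

For each group, fix a vertex $a_i\in S_i$. Let $\ell_i$ be the smallest level that is at least the diameter of $S_i$ in the maximum norm. Then $\ell_i\le\min\{M,2D_i+1\}$. The *home* of $S_i$ is the cell $C_{\ell_i}(a_i)$, which need not contain all of $S_i$. The homes and their ancestors form a tree $\mathcal T$ with $O(m\log M)$ cells.

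**Admissible sets.** Let $K$ be the smallest power of two that is at least $\max\{R,\log(2M)\}$. For a cell $C$ of level $\ell$, let $N(C)$ be the set of points within maximum-norm distance $2\ell$ of $C$. Only $O(1)$ walls of rank at least $\ell/2$ meet $N(C)$. Let $F(C)$ be the part of $N(C)$ that lies on these walls.

We use two *modes*, each with a precision $u$, a dimension $e$, and a region $Y$:
$$\text{group mode: }(u,e,Y)=(q,\,d,\,N(C)),\qquad\text{travel mode: }(u,e,Y)=(r,\,d-1,\,F(C)).$$
In either mode, for every power of two $\mu\le\ell$,
$$Y\text{ meets }O((\ell/\mu)^e)\text{ of the }\mu\text{-boxes.}\tag{3}$$

Put $\lambda=\ell/u$ and $J=\log u$, and let $c$ be a sufficiently large integer depending only on $d$. A set is *sparse* for $C$ in the given mode if it is a union $Z_0\cup\dots\cup Z_J$ such that

1. $|Z_j|\le c(u/2^j)^e$ for all $j$;
2. $Z_j\subseteq\{\lfloor y\rfloor_{\lambda/2^j}:y\in Y\}$ for $j<J$;
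3. $Z_J\subseteq N(C)\cap(\lambda/K)\mathbb Z^d$.

A set is *admissible* for $C$ if it is contained in the union of $\{o,o'\}$ and one sparse set of each mode.

**Lemma 3.** *Every admissible set has size $O(W)$. Each cell has $2^{O(W)}\log^{O(1)}n$ admissible sets, and they can be listed within this time bound.*

*Proof.* The size bound follows by summing condition 1.

For $j<J$, the set $Z_j$ consists of at most $A_j=c(u/2^j)^e$ points. By (3), they are chosen from at most $N_j=c'(u2^j)^e$ candidates, for a constant $c'\ge c$. The number of choices is at most
$$(3N_j/A_j)^{A_j}=2^{O((j+1)A_j)}.$$
Since $e\ge1$, we have $\sum_j(j+1)A_j=O(u^e)$. There are $(uK)^{O(1)}$ choices for $Z_J$, and $K=O(R+\log n)$. Multiplying the bounds for the two modes proves the lemma. □

**Layouts.** A *layout* chooses a non-empty admissible set $Z(C)$ for each $C\in\mathcal T$, together with a multigraph on the *nodes* $(C,z)$, $z\in Z(C)$. We call $z$ the *position* of the node. There are two kinds of edges.

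- A *link* joins $(C,z)$ and $(C',z')$, where the two cells are equal or one is the parent of the other. It costs $\|z-z'\|$.
- Each group $S_i$ has exactly one *group edge*. It joins two nodes $(C,z)$ and $(C,z')$ of the home of $S_i$, and may be a loop. Its cost is the minimum of $\|z-s\|+h_i(s,s')+\|s'-z'\|$ over both orientations of all pairs in the table.

We require the multigraph to be connected and to have an Euler trail from $(\text{root},o)$ to $(\text{root},o')$.

A layout yields a solution of no greater cost. We follow the Euler trail, replace each group edge by the pair attaining its cost, and shortcut the travel between consecutive groups.

### The Algorithm

**Algorithm 1:** The scheme for Concatenation

**Input:** An instance of Concatenation, and parameters $q,r$.
**Output:** A solution.

1. Round the instance and choose the shift $\sigma$.
2. Construct $\mathcal T$ and list the admissible sets of its cells.
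3. Compute a minimum cost layout by Lemma 5.
4. Convert the layout into a solution.

To keep Step 3 single-exponential in $W$, we use the following result. Let $\mathcal A$ be a family of weighted partitions of a set $U$. A family $\mathcal A'$ *represents* $\mathcal A$ if the following holds for every partition $\pi$ of $U$: the least weight of a member that connects all of $U$ together with $\pi$ is the same in both families.

**Lemma 4** (Bodlaender et al. 2015). *A representing subfamily of $\mathcal A$ of size at most $2^{|U|}$ can be computed in time $|\mathcal A|\,2^{O(|U|)}$. Representation is preserved by the following operations:*

- *taking the union of two families;*
- *inserting new elements as singletons;*
- *adding a constant to all weights;*
- *merging the blocks of two given elements;*
- *deleting given elements, and discarding the partitions that thereby lose a block;*
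- *joining two families, that is, overlaying all pairs of partitions and adding their weights.*

**Lemma 5.** *A minimum cost layout can be computed in time $2^{O(W)}(n+T)\log^{O(1)}n$.*

*Proof.* We may assume that no link has more than two copies. For $C\in\mathcal T$ and a non-empty admissible set $Z$, consider the partial layouts on the subtree of $C$ that satisfy the following conditions:

- $Z(C)=Z$;
- all groups with homes in the subtree have their group edges;
- all nodes below $C$ have even degree;
- every component contains a node of $C$.

The restriction of any layout to the subtree is of this form. For each subset of $Z$, we consider the partial layouts with exactly these nodes of odd degree. We store the partitions of $Z$ into components that they induce, weighted by cost.

To compute these families, start from the edgeless graph on $Z$ and proceed as follows.

1. For each child $C'$ in $\mathcal T$ and each non-empty admissible $Z'$, take the families for $(C',Z')$ and insert the nodes of $Z$. Process the links between $Z'$ and $Z$ one at a time, adding zero, one, or two copies. Then delete the nodes of $Z'$, keeping only the cases in which they all have even degree and are connected to $Z$. Take the union over $Z'$, and join the result to the current families.
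2. For each group with home $C$, take the union over all placements of its group edge on $Z$.
3. Process the links within $Z$ one at a time, adding zero, one, or two copies.

The odd sets are updated by symmetric difference. At the root, we minimize over all $Z\supseteq\{o,o'\}$, with odd set $\{o\}\triangle\{o'\}$ and a single component.

Only the operations of Lemma 4 are used, on ground sets of size $O(W)$. We may therefore reduce each family after every operation, and each operation takes time $2^{O(W)}$. The cost of a group edge is found by scanning its table. The time bound now follows from Lemma 3 and $|\mathcal T|=O(m\log M)$. □

### A Cheap Layout

In this subsection, we temporarily allow nodes and links in all cells, including those outside $\mathcal T$.

Two parts of a solution may meet at a point $x$ while being assigned to different cells. We describe this by a *request* $(x,a,a',k)$. Here $x\in[0,M)^d$, $k\le M$ is a level, and $a,a'\in P$ are within maximum-norm distance $k$ of $x$. The request is *active* if $C_k(a)\ne C_k(a')$. It is *flat* if $x$ lies on every wall that separates $a$ from $a'$.

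**Lemma 6.** *Fix a mode with precision $u$, and a finite family $\mathcal R$ of requests that does not depend on $\sigma$. In travel mode, assume that all requests are flat. Then each active request can be given a walk of links from $(C_k(a),z)$ to $(C_k(a'),z)$, for some $z$ with $\|z-x\|_\infty\le k/u$, such that:*

*(i) the positions used in each cell form a sparse set of that mode;*

*(ii) the expected total cost of the distinct links used is $O(\sum_{\mathcal R}k/u)$.*

*Proof.* For a wall $H$, let $Q_H$ be the set of points $x$ of all requests, active or not, whose points $a,a'$ are separated by $H$. Since $\|a-a'\|_1\le2dk$,
$$\sum_H|Q_H|\le2d\sum_{\mathcal R}k.\tag{4}$$

The *leader* of a box meeting $Q_H$ is the lexicographically smallest point of $Q_H$ in it. For $y\in Q_H$, let $\rho_H(y)$ be the largest power of two $\rho\le M$ such that $y$ leads its $\rho$-box. Then $y$ also leads all smaller boxes containing it.

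Let $x\in Q_H$, let $\lambda\le M$ be a power of two, and let $y$ be the leader of the $\lambda$-box of $x$. Define
$$\varphi_H(x,\lambda)=\lfloor y\rfloor_\mu,\qquad\text{where }\mu=\max\{\lambda^2/\rho_H(y),\ \lambda/K\}.$$
As $\mu$ is a power of two and $\mu\le\lambda$, this point lies in the $\lambda$-box of $x$. None of these definitions depends on $\sigma$.

For $2\lambda\le M$, we claim that
$$\|\varphi_H(x,\lambda)-\varphi_H(x,2\lambda)\|_\infty\le4\left(\frac{\lambda^2}{\rho_H(y)}+\frac\lambda K\right).\tag{5}$$
If $\rho_H(y)=\lambda$, this holds because both points lie in the $2\lambda$-box of $x$. Otherwise, $y$ also leads that box. Both points then lie in the box of side $\max\{4\lambda^2/\rho_H(y),2\lambda/K\}$ containing $y$, which again gives (5).

*The walks.* For an active request, choose a wall $H$ of maximum rank $L$ among those separating $a$ from $a'$. Then $L\ge k$ and $C_{2L}(a)=C_{2L}(a')$. Put $z_\ell=\varphi_H(x,\ell/u)$ for $\ell=k,2k,\dots,2L$. This is defined because $2L/u\le M$. The walk ascends through the nodes $(C_\ell(a),z_\ell)$ and then descends through the nodes $(C_\ell(a'),z_\ell)$. Both ends have position $z_k$, which lies in the $(k/u)$-box of $x$.

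*Proof of (i).* Fix a cell $C$ of level $\ell$, and put $\lambda=\ell/u$. Consider a walk that visits $C$, with wall $H$, and let $y$ be the leader of the $\lambda$-box of its point $x$.

We have $k\le\ell$, and one of $a,a'$ lies in $C$. Hence $y$, $z_\ell$, and the segment $aa'$ all lie in $N(C)$. The wall $H$ meets this segment and has rank at least $\ell/2$, so only $O(1)$ walls occur for $C$. In travel mode, flatness gives $Q_H\subseteq H$ and thus $y\in F(C)$. So $y\in Y$ in both modes.

If $\rho_H(y)=2^j\lambda$ with $j<J$, put $z_\ell$ into $Z_j$. Since $2^j<u\le K$, we have $z_\ell=\lfloor y\rfloor_{\lambda/2^j}$, as condition 2 requires. Otherwise $\rho_H(y)\ge2^J\lambda=\ell$, and we put $z_\ell$ into $Z_J$. Condition 3 holds because $\mu$ is a multiple of $\lambda/K$.

For a fixed wall and any $j\le J$, the distinct leaders contributing to $Z_j$ lead distinct $2^j\lambda$-boxes, each of which meets $Y$. By (3), there are $O((u/2^j)^e)$ of them. This gives condition 1.

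*Proof of (ii).* A link between levels $\ell$ and $2\ell$ is determined by $\ell$, the wall $H$, the leader $y$ at scale $\ell/u$, and its lower cell $C$. Indeed, $x$ and $y$ lie in the same boxes at the scales $\ell/u$ and $2\ell/u$.

Since $y\in N(C)$, there are $O(1)$ choices of $C$ for given $y$ and $\ell$. The link can occur only if $\ell\le u\rho_H(y)$ and $L(H)\ge\ell$. By (2) and (5), the expected cost of all links belonging to a pair $(H,y)$ is at most a constant times
$$\sum_{\ell\le\min\{M,\,u\rho_H(y)\}}\frac1\ell\left(\frac{\ell^2}{u^2\rho_H(y)}+\frac{\ell}{uK}\right)\le\frac2u+\frac{\log(2M)}{uK}\le\frac3u,$$
where the sum ranges over levels. Summing over all pairs $(H,y)$ and using (4) proves (ii). □

**Lemma 7.** *For every fixed solution $B$, the expected cost of a minimum cost layout is at most $\operatorname{cost}(B)+O(\operatorname{err}(B)+n)$.*

*Proof.* We construct a walk from $(\text{root},o)$ to $(\text{root},o')$ that follows $B$. It has three kinds of parts.

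*The two ends.* Join $(\text{root},o)$ to $(C_1(o),o)$ by links of cost zero, keeping the position $o$. Do the same for $o'$.

*Travel between groups.* The segment from $t_i$ to $s_{i+1}$ crosses $g=\|t_i-s_{i+1}\|_1$ walls. List the crossing points $x_1,\dots,x_g$ in order, breaking ties arbitrarily. Crossing these walls one at a time gives a sequence of adjacent unit cells with centers $b_0=t_i,b_1,\dots,b_g=s_{i+1}$. The point $x_j$ lies on the common closed facet of the cells of $b_{j-1}$ and $b_j$. Hence $(x_j,b_{j-1},b_j,1)$ is a flat request that is always active.

Apply Lemma 6 in travel mode to the requests of all segments together. Using links inside unit cells, chain the walks of each segment into one walk from $(C_1(t_i),t_i)$ to $(C_1(s_{i+1}),s_{i+1})$. The ends of the $j$-th walk are within distance $\sqrt d/r$ of $x_j$, so the added links cost at most
$$\|t_i-s_{i+1}\|+2\sqrt d\,g/r\le(1+2d/r)\,\|t_i-s_{i+1}\|.$$

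*Groups.* For each $i\in\{1,\dots,m\}$ and each end $v\in\{s_i,t_i\}$, ascend through the nodes $(C_\ell(v),\lfloor v\rfloor_{\ell/q})$ for $\ell=1,2,4,\dots,\ell_i$. Since $q\ge2$ and $v\in P$, the first node is $(C_1(v),v)$. The ascent costs $O(\ell_i/q)$.

Apply Lemma 6 in group mode to all the requests $(v,v,a_i,\ell_i)$ together. If the request of $v$ is inactive, the ascent already ends in the home of $S_i$. Otherwise, add a link of cost $O(\ell_i/q)$ to the start of its walk, and follow that walk. In both cases we reach a node of the home whose position is within distance $O(\ell_i/q)$ of $v$. Join the nodes reached from $s_i$ and $t_i$ by the group edge, which costs at most $h_i(s_i,t_i)+O(\ell_i/q)$.

*Cost.* Together these parts form the required walk. Its edges that do not come from Lemma 6 cost at most
$$\operatorname{cost}(B)+O\Big(\operatorname{out}(B)/r+\sum_i\ell_i/q\Big).$$
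For each link that comes from Lemma 6, delete its copies in pairs until one or two remain. This preserves connectivity and all degree parities, so an Euler trail with the same ends still exists. By Lemma 6(ii), the remaining copies have expected cost $O(\operatorname{out}(B)/r+\sum_i\ell_i/q)$. Since $\ell_i\le2D_i+1$, the total is within the claimed bound.

*Admissibility.* Lemma 6(i) covers the positions on the walks of the requests. Every other position in a cell $C$ of level $\ell$ is $o$, $o'$, or $\lfloor v\rfloor_{\ell/q}$ for some $v\in C$. There are $O(q^d)$ points of the last form, and we add them to the set $Z_0$ of the group mode.

*Restriction to $\mathcal T$.* Consider a maximal run of nodes on the Euler trail whose cells lie outside $\mathcal T$. The run stays in one subtree hanging from a cell $C\in\mathcal T$. It uses no group edge, and it is preceded and followed by nodes of $C$. Replace it by a link between these two nodes, or by nothing if they coincide. This does not increase the cost.

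Finally, the trail reaches every home from the root, so every cell of $\mathcal T$ has a node. We have obtained a layout. □

**Theorem 8.** *For all real $q,r\ge1$, there is a randomized algorithm for Concatenation with running time $2^{O(r^{d-1}+q^d)}(n+T)\log^{O(1)}n$. For every solution $B$, the expected cost of its output is at most*
$$\operatorname{cost}(B)+\frac{\operatorname{out}(B)}r+\frac1q\sum_iD_i.$$
*With an extra factor of $n$ in the running time, the bound holds deterministically.*

*Proof.* By Lemmas 5 and 7, Algorithm 1 has expected additive error $O(\operatorname{err}(B)+n)$, including the rounding error. This is $O(\operatorname{err}(B))$, because $\operatorname{err}(B)\ge n$ after scaling. To remove the hidden constant, replace $q$ and $r$ by powers of two that are larger by a sufficient constant factor. For the deterministic version, try all $M=O(nR)$ shifts and return the best solution. □

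## Approximation Schemes for SGPP

Given $\varepsilon\in(0,1]$, we set
$$r=1/\varepsilon,\qquad q=\max\{1,\,1/(X\varepsilon)\},\qquad R=\max\{q,r\}.$$
Then $r^{d-1}+q^d=O(E(\varepsilon,X))$, and (1) gives
$$\frac1q\sum_iD_i\le\varepsilon\sum_iw(P_i^*).\tag{6}$$
This is how heavy groups help: their weight pays for a coarser treatment of their ends.

A solution of Concatenation with $o=o'$ can be closed into a tour by skipping $o$. The first and last groups are different, so the new edge has Euclidean weight and the cost does not increase. Conversely, a tour gives a solution of the same cost if $o=o'$ is its entry into $S_1$.

### Scaled Groups

Euclidean Path TSP is the case of Concatenation in which all groups are singletons of cost zero and $o,o'$ are the ends of the path. All $D_i$ vanish in this case. Theorem 8 with $q=1$ therefore approximates it within $1+\varepsilon$, with exponent $O(\varepsilon^{1-d})$. We use this to fill the tables.

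**Algorithm 2:** The scheme for scaled Euclidean SGPP

**Input:** A scaled instance and $\varepsilon\in(0,1]$.
**Output:** A feasible tour.

1. Cover each $S_i$ by $O(R^d)$ disjoint cubes of diameter at most $D_i/R$. Select two vertices of $S_i$ in each cube as *terminals*, or all of them if there are fewer than two.
2. For every pair of distinct terminals of $S_i$, compute a $(1+\varepsilon)$-approximate path through $S_i$ between them, and enter its weight in the table. A singleton group receives its trivial path.
3. For each terminal $o$ of $S_1$, apply Theorem 8 with $o'=o$.
4. Close the solutions into tours and return the best one.

**Theorem 9.** *For scaled Euclidean SGPP in fixed dimension $d\ge2$, a tour of expected weight at most $(1+\varepsilon)w(B^*)$ can be computed in time*
$$2^{O(\varepsilon^{1-d}+(X\varepsilon)^{-d})}\,n\log^{O(1)}n.$$
*With an extra factor of $n$, the algorithm is deterministic.*

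*Proof.* Each group has $R^{O(1)}$ pairs of terminals, and $R^{O(1)}\le2^{O(E(\varepsilon,X))}$. The running times follow from Theorem 8.

Consider a group with at least two vertices. Replace the ends of $P_i^*$ by distinct terminals $s_i',t_i'$ from the same cubes. This is possible even if both ends lie in one cube, because that cube then has two terminals.

Walk from $s_i'$ along $P_i^*$ to $t_i'$, and shortcut repeated vertices. Since $w(P_i^*)\ge X_iD_i$, the resulting path has weight at most
$$w(P_i^*)+2X_iD_i/R\le(1+2\varepsilon)\,w(P_i^*).$$
So the table entry for $\{s_i',t_i'\}$ has expected cost at most $(1+O(\varepsilon))w(P_i^*)$. Changing the ends of all groups lengthens the travel between them by at most $2\sum_iD_i/R$, which is at most $2\varepsilon w(B^*)$ by (6).

Let $B$ be the solution with these ends and the cyclic order of $B^*$, where $o=o'$ is its entry into $S_1$. Its expected cost is at most $(1+O(\varepsilon))w(B^*)$. Condition on the tables and apply Theorem 8 to $B$. By (6), the additional error is $O(\varepsilon)w(B^*)$. Dividing $\varepsilon$ by a constant completes the proof. □

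### Parameterized by the Group Size

Theorem 8 makes no assumption on how the table costs arise, so the weights inside the groups need not be geometric.

**Theorem 10.** *Euclidean SGPP in fixed dimension $d\ge2$, with weights as in Definition 1, has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $(2^t+2^{O(E(\varepsilon,X))})\,n^{O(1)}$.*

*Proof.* Compute optimal paths through each group between all pairs of ends, in time $2^tn^{O(1)}$ (Held and Karp 1962). Apply the deterministic version of Theorem 8 for every $o=o'\in S_1$. For one choice of $o$, the tour $B^*$ is itself a solution. Its error term is at most $\varepsilon\operatorname{out}(B^*)+\varepsilon\sum_iw(P_i^*)=\varepsilon w(B^*)$ by (6). □

## A Matching Lower Bound

Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) asserts that there are constants $\eta_0,\gamma_0>0$ with the following property. No randomized algorithm running in time $2^{\gamma_0k}$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\eta_0k$ clauses.

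In this section, randomized algorithms succeed with probability at least $2/3$. By Markov's inequality, the lower bound also covers guarantees in expectation.

The L-reductions of Papadimitriou and Yannakakis (1991) from MAX 3SAT to independent set in bounded-degree graphs have linear size. This gives the following standard consequence, where $\alpha(G)$ denotes the independence number.

**Lemma 11.** *Under Gap-ETH, there are constants $\Delta$ and $\eta,\gamma_1>0$ such that no algorithm with running time $2^{\gamma_1N}N^{O(1)}$ finds an independent set of size at least $\alpha(G)-\eta N$ in every $N$-vertex graph $G$ of maximum degree at most $\Delta$.*

Our reduction uses groups as wires. A tour cannot change wires where they cross, so $N$ gadgets can be packed into a cube of side $O(N^{1/d})$ and wired arbitrarily. Turning closed required walks into components that must be connected is a known source of hardness in arc routing (see, e.g., Frederickson and Guan 1993). Here we need a version with a linear gap and small total length.

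**The construction.** We may assume that $\Delta\ge3$ is odd. Put $\theta=\Delta/(\Delta-1)$.

For each vertex $v$ of $G$, let $A_v$ consist of its incident edges and $\Delta-\deg(v)$ private elements. Let $A=\bigcup_vA_v$. Then $|A_v|=\Delta$, and two distinct vertices are adjacent exactly when their sets intersect. We use $A\cup\{0\}$ as a set of *colors* and create two kinds of gadgets.

- For each vertex $v$, a *large gadget* is a $2\times\frac{\Delta+1}2$ grid of points with unit spacing, colored bijectively by $A_v\cup\{0\}$. It has a spanning cycle of length $\Delta+1$.
- For each $a\in A$, a *small gadget* consists of two points at distance $\theta/2$, colored $a$ and $0$.

Place these $O(N)$ gadgets in a cube of side $O(N^{1/d})$, at pairwise distances at least $\theta(\Delta+1)$.

Every color has $k\ge2$ points $p_1,\dots,p_k$. For it we create the $k$ groups $\{p_1,p_2\},\dots,\{p_k,p_1\}$, each with its own copies of the two points. All groups have the same factor $X$. The result is an instance of SPP with $O(N)$ groups.

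**Lemma 12.** *The instance satisfies $w(B^*)=O(N+XN^{1+1/d})$. From any feasible tour $B$, one can compute in polynomial time an independent set $I$ of $G$ with*
$$\alpha(G)-|I|\le(\Delta-1)\,\bigl(w(B)-w(B^*)\bigr).$$

*Proof.* Identify the two copies of each point. The edges inside the groups then form one cycle for each color. They have the same total weight $O(XN^{1+1/d})$ in every tour, so it suffices to study the remaining weight $\operatorname{out}(B)$.

First, let $I^*$ be a maximum independent set. Add the spanning cycle of the large gadget of every $v\in I^*$. For each element outside $\bigcup_{v\in I^*}A_v$, add two copies of the edge of its small gadget. Every color is now connected to color 0, and all degrees are even. Take an Euler tour and shortcut between consecutive groups. This shows that
$$\operatorname{out}(B^*)\le(\Delta+1)|I^*|+\theta\bigl(|A|-\Delta|I^*|\bigr)=\theta|A|-\frac{\alpha(G)}{\Delta-1},\tag{7}$$
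which proves the first claim.

Next, let $B$ be any feasible tour. Each point has two copies, and each copy is incident to exactly one edge between groups. After loops are discarded, these edges form disjoint cycles on the points, where two parallel edges count as a cycle.

Start with the $|A|+1$ color cycles as components, and add these cycles one at a time. Suppose that adding a cycle $\Gamma$ with $|\Gamma|$ points reduces the number of components by $\kappa(\Gamma)$. Then $\kappa(\Gamma)\le|\Gamma|-1$. Since the tour is connected, $\sum_\Gamma\kappa(\Gamma)=|A|$. There are four cases.

1. If $\Gamma$ meets $j\ge2$ gadgets, its length is at least $j\theta(\Delta+1)\ge\theta|\Gamma|\ge\theta\kappa(\Gamma)$.
2. If $\Gamma$ lies in a small gadget, its length is $\theta\ge\theta\kappa(\Gamma)$.
3. If $\Gamma$ lies in a large gadget and $\kappa(\Gamma)\le\Delta-1$, its length is at least $\kappa(\Gamma)+1\ge\theta\kappa(\Gamma)$.
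4. If $\Gamma$ lies in a large gadget and $\kappa(\Gamma)=\Delta$, its length is at least $\Delta+1=\theta\kappa(\Gamma)-1/(\Delta-1)$.

Let $I$ consist of the vertices whose gadgets occur in case 4. Such a cycle uses its whole gadget, so each gadget occurs at most once.

Just before the cycle of $v\in I$ is added, all colors of $A_v\cup\{0\}$ lie in different components. Afterwards, they are all connected to color 0. Hence the sets $A_v$ with $v\in I$ are pairwise disjoint, and $I$ is independent.

Summing over the cycles gives $\operatorname{out}(B)\ge\theta|A|-|I|/(\Delta-1)$. Subtracting (7) proves the second claim. □

**Theorem 13.** *Assume Gap-ETH and fix $d\ge2$. There is a constant $\gamma>0$ such that the following holds for all rational constants $X_0>0$ and $\nu$. Consider algorithms that, given $\varepsilon$, compute a $(1+\varepsilon)$-approximation for SPP in $\mathbb R^d$ in which all groups have the factor $X=X_0\varepsilon^{-\nu}$.*

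*(i) If $\nu<1$, no such algorithm runs in time $2^{\gamma(X\varepsilon)^{-d}}n^{O(1)}$.*

*(ii) For every $\nu$, no such algorithm runs in time $2^{o(E(\varepsilon,X))}n^{O(1)}$ as $\varepsilon\to0$.*

*Proof.* (i) Let $c_0>0$ be a small constant. Given $G$ with $N$ large, choose $\varepsilon$ such that $\varepsilon$ and $X$ are rational and
$$\tfrac12c_0N^{-1/d}\le X\varepsilon=X_0\varepsilon^{1-\nu}\le c_0N^{-1/d}.$$
Since $\nu<1$, we have $\varepsilon\to0$ as $N\to\infty$.

By Lemma 12, a $(1+\varepsilon)$-approximate tour yields an independent set $I$ with
$$\alpha(G)-|I|\le(\Delta-1)\,\varepsilon\,w(B^*)=O(\varepsilon N+c_0N).$$
This is at most $\eta N$ if $c_0$ is small enough and $N$ is large enough. The choice of $c_0$ does not depend on $X_0$ or $\nu$.

The running time would be at most $2^{\gamma(2/c_0)^dN}N^{O(1)}$. For $\gamma=\gamma_1(c_0/2)^d$, this contradicts Lemma 11.

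(ii) If $\nu\le1/d$, then $E(\varepsilon,X)=\Theta((X\varepsilon)^{-d})$ as $\varepsilon\to0$, where the constants may now depend on $X_0$. Part (i) then applies.

If $\nu>1/d$, then $E(\varepsilon,X)=\Theta(\varepsilon^{1-d})$. For every $X$, Euclidean TSP is the special case of SPP in which each group consists of two copies of one point. Under Gap-ETH, it has no $(1+\varepsilon)$-approximation algorithm with running time $2^{o(\varepsilon^{1-d})}n^{O(1)}$ (Kisfaludi-Bak, Nederlof, and Węgrzycki 2021, Theorem 1.1). □

Taking $X_0=1$ and $\nu=0$ gives the lower bound for Euclidean CTSP. Lemmas 11 and 12 also show that, under Gap-ETH, SPP in the plane cannot be solved exactly in time $2^{o(m)}$. Thus the factor $2^m$ in the optimal concatenation step of Zhao et al. (2025) cannot be made subexponential, even on planar point sets.

## Conclusion

We studied how the weight of the groups affects the time needed to approximate Euclidean SGPP in fixed dimension. For scaled groups, the exponent $\varepsilon^{1-d}+(X\varepsilon)^{-d}$ can be achieved with near-linear dependence on $n$. Under Gap-ETH, it is optimal when $X$ is a constant or a fixed rational power of $\varepsilon$. Groups of ordinary weight cost one extra dimension, and groups heavier by a factor of $\varepsilon^{-1/d}$ change the exponent by only a constant factor.

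The constants in our scheme are large, and we have not implemented it. Our lower bound in the plane uses segments that cross. It remains open whether the exponent $\varepsilon^{-2}$ is also necessary for planar CTSP when the groups have pairwise disjoint convex hulls.
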